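# A direct proof of the limit theorem for confidence bands in the Spektor-Lord-Willis problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** The confidence bands of Ćmiel, Szkutnik and Wojdyła in the Spektor-Lord-Willis problem rest on a Gumbel limit for the maximal deviation of a kernel estimator from its mean. A short, self-contained proof of this limit is given. It uses neither strong approximation nor extreme value theory for Gaussian processes, and consists mainly of computing two moments of a smoothed number of level crossings. The kernel is assumed to have compact support and a Lipschitz derivative. The conditions on the unfolded function are unchanged, and the condition on the bandwidth $h$ for $k$ observations is relaxed from $kh^2/\log(1/h)\to\infty$ to $kh/\log^3(1/h)\to\infty$. Two corrections to the published statement are shown to be necessary: the length of the interval must be squared in one constant and, for irregular bandwidth sequences, the mean must be computed with the bandwidth held fixed.

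**MSC 2010 subject classifications:** Primary 62G20, 62G15; secondary 60G70, 60G55.

**Keywords and phrases:** Spektor-Lord-Willis problem, confidence bands, kernel estimator, Poisson process, level crossings, Gumbel distribution.

## 1. Introduction

A line drawn through a material containing spherical particles cuts a chord from each particle it meets. The Spektor-Lord-Willis (SLW) problem asks for the sizes and the abundance of the particles, given only those chords.

We use the Poisson model of [5]. The unknown is an integrable function $f\ge0$ on $[0,1]$, the density of the radii multiplied by the intensity of the centers. The squared half-lengths $U_1,\dots,U_N$ of the chords form a Poisson process on $[0,1]$ with intensity $ng$, where
$$g(y)=\int_{\sqrt y}^1 f(x)\,dx$$
and the experiment size $n$ tends to infinity.

Ćmiel, Szkutnik and Wojdyła [5] constructed confidence bands for $f$ from a Gumbel limit theorem for a kernel estimator of $g'$ (their Theorem 3 and Corollary 1). Their proof is a sketch that refers to [16] for a chain of four approximating processes. It follows the method of Bickel and Rosenblatt [3], refined in, e.g., [13, 6]. That method depends on two substantial results. One is a strong approximation of the empirical process, such as that of [9]. The other is the limit theorem for maxima of stationary Gaussian processes [10, Th. 8.2.7]. Direct approaches to high excursions of nearly Gaussian processes also exist. Changes of measure were used for smoothed Poisson fields in [12] and, with detailed error estimates under stronger smoothness assumptions than ours, for approximately Gaussian fields in [11]. A general theory of such excursions was applied to kernel estimators in [15].

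The contribution of this paper is a proof that needs none of these results. It uses the exponential formula for Poisson processes, Fourier inversion and textbook probability. Let $W$ be half the number of crossings of a high level in a short interval, averaged over nearby levels. Near a high value the process is close to a parabola, and a parabola crosses each level at most twice. This gives $\mathbb EW^2\le(1+o(1))\mathbb EW$, so that the probability of an exceedance is asymptotic to $\mathbb EW$. Exceedances in separated intervals are independent, and the Gumbel law follows.

The underlying ideas have earlier sources. Bounding maxima by moments of crossing counts is the Rice method (see [1]). Level-averaged counts and Fourier transforms were applied to shot noise, at fixed levels, in [4]. The parabolic shape of high excursions is due to Kac and Slepian [7], and the use of dominated convergence on the local time scale follows Berman [2]. Lemma 1 is a version of Cramér's exponential tilting, and Poissonization was used for maximal deviations in [14]. What we add is a combination of these ideas that needs no joint densities, no discretization and no second derivative of the process.

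Theorem 3 of [5] cannot be proved verbatim. One of its constants is incorrect, and its centering must be read with the bandwidth held fixed unless that bandwidth satisfies an additional condition. Its kernel assumption must also be understood to exclude jumps at the ends of the support. We prove the statement with these points settled and with a weaker bandwidth condition.

Section 2 introduces the estimator and the assumptions. The main argument is in Section 3, and the limit theorem and the bands are deduced in Section 4. Section 5 contains concluding remarks. The unconditional centering is treated in Appendix A.

## 2. The estimator

Fix $0<a<b<1$, put $I=[a^2,b^2]$, and write $\|\cdot\|_I$ for the supremum norm on $I$. Let $c=\int_0^1g$ and $q=g/c$. Then $N$ is Poisson with mean $cn$ and, given $N=k$, the data are an i.i.d. sample from $q$. The function $f_0(y)=f(\sqrt y)/(2\sqrt y)$ is estimated by
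$$\hat f_{0,n}(t)=-\frac1{nh^2}\sum_{i=1}^N\left[K'\Big(\frac{t-U_i}h\Big)+K'\Big(\frac{t+U_i}h\Big)\right],\qquad h=h(N),$$
and $f$ by $\hat f_n(t)=2t\hat f_{0,n}(t^2)$.

**Assumption 1.**

(a) The kernel $K$ vanishes outside $[-1,1]$, and $K$ is differentiable on $\mathbb R$ with a Lipschitz derivative.

(b) $h(k)\to0$ and $kh(k)/\log^3\{1/h(k)\}\to\infty$ as $k\to\infty$.

(c) An estimator $\tilde q_k$, based on $k$ observations from $q$, satisfies $\|\tilde q_k-q\|_I=o_p(1/\log\{1/h(k)\})$.

(d) $f$ is continuous in a neighborhood of $[a,b]$, and $\int_b^1f>0$.

**Assumption 2.** Assumption 1 holds and, for some integer $m\ge1$:

(a) $\int K=1$ and $\int s^jK(s)\,ds=0$ for $1\le j<m$;

(b) $h(k)\asymp k^{-\gamma}$ with $1/(2m+3)<\gamma<1$;

(c) $f$ has a bounded $m$-th derivative in a neighborhood of $[a,b]$.

These correspond to Assumptions 2 and 3 of [5]. The bandwidth conditions there, $kh^2/\log(1/h)\to\infty$ and $\gamma<1/2$, are stronger than ours.

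Assumption 1(a) holds for every kernel that is twice continuously differentiable on $[-1,1]$, as required in [5], and has $K=K'=0$ at $\pm1$. This covers all $C^2(\mathbb R)$ kernels supported on $[-1,1]$, as well as the biweight kernel used in [5]. The boundary condition is implicit in that paper: if the summed function jumps at the ends of its support, the centering constant contains an additional $\log\log(1/h)$ term [3, Th. 3.1].

The density $q$ is bounded. By Assumption 1(d), it is positive and continuously differentiable near $I$, where $g'=-f_0$. Let $\bar f_h$ be the mean of the estimator for a non-random bandwidth $h$. Integration by parts gives, for small $h$,
$$\bar f_h(t)=\int K(s)f_0(t-hs)\,ds,\qquad t\in I.\tag{1}$$
For $h$ bounded away from zero, $\bar f_h$ is clearly bounded. Hence
$$\sup_{h>0}\|\bar f_h\|_I<\infty,\qquad \mathbb E\big[\hat f_{0,n}\mid N\big]=\frac N{cn}\,\bar f_{h(N)}.\tag{2}$$
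Under Assumption 2, Taylor's formula in (1) also gives
$$\|\bar f_h-f_0\|_I\le Ch^m\qquad\text{for all }h>0.\tag{3}$$
Throughout, $C$ denotes a constant that may change from line to line.

## 3. Maxima of smoothed Poisson processes

In this section, $q$ is any bounded density that is positive and continuously differentiable near $I$, and $h=h(k)$ satisfies Assumption 1(b). Let $w$ be a Lipschitz function on $\mathbb R$ that vanishes outside $[-1,1]$ and has $\int w^2=1$. Put
$$\lambda=\int (w')^2,\qquad \nu=kh,\qquad J=I/h.$$

Let $U_1,U_2,\dots$ be i.i.d. with density $q$, and let $M$ be an independent Poisson variable with mean $k$. For bounded $\psi$ with compact support, define
$$\xi(\psi)=\nu^{-1/2}\left[\sum_{i=1}^M\psi(U_i/h)-\nu\int\psi(y)q(hy)\,dy\right].$$
We study the process
$$Y(t)=\xi(w_t),\qquad w_t(y)=q(ht)^{-1/2}w(t-y),$$
which, for large $k$, is defined within distance 2 of $J$. Let $Y^\circ$ be the same process with $M$ replaced by $k$.

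**Proposition 1.** *Let $u=u_k>0$ and $\mu=\pi^{-1}\sqrt\lambda\,e^{-u^2/2}$. If $\mu|J|\to\Lambda\in(0,\infty)$, then*
$$P\Big(\max_J|Y^\circ|\le u\Big)\to e^{-\Lambda}\qquad\text{as }k\to\infty.$$

The hypothesis gives $u^2=2\log(1/h)+O(1)$. Consequently,
$$u\to\infty,\qquad u\sqrt h\to0,\qquad u^3/\sqrt\nu\to0.\tag{4}$$

The points $U_i/h$, $i\le M$, form a Poisson process with intensity $\nu q(h\,\cdot)$. Thus $\operatorname{Cov}(\xi(\psi_1),\xi(\psi_2))=\int\psi_1(y)\psi_2(y)q(hy)\,dy$, and $\operatorname{Var}Y(t)=1+O(h)$. The exponential formula [8, Ch. 3] reads
$$\mathbb Ee^{\xi(\psi)}=\exp\left\{\nu\int\Big(e^{\psi(y)/\sqrt\nu}-1-\psi(y)/\sqrt\nu\Big)q(hy)\,dy\right\}.$$
For complex $\psi$ supported on an interval of length 6, with $\|\psi\|_\infty\le\sqrt\nu$, it yields
$$\mathbb Ee^{\xi(\psi)}=\exp\left\{\tfrac12\int\psi(y)^2q(hy)\,dy+O\big(\|\psi\|_\infty^3/\sqrt\nu\big)\right\}.\tag{5}$$

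Below, $t=t_k$ is an arbitrary sequence in $J$, so all estimates are uniform in $t$. They also apply to $-Y$, since $w$ may be replaced by $-w$.

Call $V=\xi(\psi)$ *admissible* if the real functions $\psi=\psi_k$ are uniformly bounded, vanish outside $[t-3,t+3]$, and $\operatorname{Cov}(V,Y(t))=O(h)$. The first lemma shows that such a variable remains asymptotically centered normal when $Y(t)$ is near $u$. Write $\langle G\rangle=\int G(v)e^{-v}\,dv$.

**Lemma 1.** *Let $G\in C^\infty(\mathbb R)$ vanish on a left half-line and be constant on a right half-line. If $V$ is admissible, then*
$$\mathbb E\Big[G\big(u(Y(t)-u)\big)e^V\Big]=\frac{e^{-u^2/2}}{u\sqrt{2\pi}}\,e^{\operatorname{Var}V/2}\big(\langle G\rangle+o(1)\big).$$

*Proof.* Since $G(v)e^{-v}$ is a Schwartz function, $G(v)=\int\Gamma(\alpha)e^{(1+i\alpha)v}\,d\alpha$, where $\Gamma$ is a Schwartz function and $2\pi\Gamma(0)=\langle G\rangle$. Put $\theta=u\alpha$ and $z=u+i\theta$. By Fubini's theorem, the expectation in the lemma equals
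$$u^{-1}e^{-u^2/2}e^{\operatorname{Var}V/2}\int\Gamma(\theta/u)H(\theta)\,d\theta,$$
where
$$H(\theta)=\mathbb E\exp\big\{z(Y(t)-u)+V+u^2/2-\operatorname{Var}V/2\big\}.$$
For $|\theta|\le u^2$ we have $|z|^3\le4u^3(1+\theta^2)$. Apply (5) to $zw_t+\psi$ and use (4). Uniformly in this range,
$$H(\theta)=\exp\big\{(z-u)^2/2+O(h|z|^2+|z|^3/\sqrt\nu)\big\}=\exp\big\{-\theta^2/2+o(1)(1+\theta^2)\big\}.$$
By dominated convergence, the integral over $|\theta|\le u^2$ tends to $\sqrt{2\pi}\,\Gamma(0)$. The remaining integral is at most $H(0)\,u\int_{|\alpha|>u}|\Gamma|\to0$ in modulus, because $|H|\le H(0)$. ∎

Let $\varphi$ be a smooth non-decreasing function, equal to 0 on $(-\infty,-1]$ and to 1 on $[1,\infty)$. The paths of $Y$ are Lipschitz. We take $Y'(t)=\xi(\partial_tw_t)$, using a bounded Borel version of $w'$ that vanishes outside $[-1,1]$. For an interval $B\subset J$, set
$$F(t)=\varphi\big(u(|Y(t)|-u)\big),\qquad A(t)=\varphi'\big(u(|Y(t)|-u)\big)|Y'(t)|,\qquad W=\frac u2\int_BA(t)\,dt.$$
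Then $2W$ is the total variation of $F$ on $B$.

**Lemma 2.** *Uniformly over intervals $B\subset J$ with $2\le|B|\le2u$,*
$$\mathbb EW\sim\langle\varphi'\rangle\,\mu|B|,\qquad \mathbb EW^2\le(1+o(1))\,\mathbb EW.$$

*Proof.* Let $X=u(Y(t)-u)$ and $p=\mathbb E\varphi'(X)$. Define a probability measure by $dP^*=p^{-1}\varphi'(X)\,dP$. Then $|X|\le1$, $P^*$-almost surely. By Lemma 1, for every admissible $V$ and every real $\beta$,
$$p\sim\frac{\langle\varphi'\rangle e^{-u^2/2}}{u\sqrt{2\pi}},\qquad \mathbb E^*e^{\beta V}=(1+o(1))\,e^{\beta^2\operatorname{Var}V/2}.\tag{6}$$

*The residual process.* The function $r(\tau)=\int w(y)w(y+\tau)\,dy$ is $C^2$, with $r''(\tau)=-\int w'(y)w'(y+\tau)\,dy$. Thus $r(0)=1$, $r'(0)=0$ and $|r''|\le-r''(0)=\lambda$. No non-trivial translate of $w$ is proportional to $w$, so $|r(\tau)|<1$ for $\tau\ne0$. Hence, for some $\kappa>0$,
$$1-|r(\tau)|\ge\kappa\tau^2,\qquad|\tau|\le2.\tag{7}$$
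For $|\tau|\le2$, put
$$R(\tau)=Y(t+\tau)-r(\tau)Y(t),\qquad R'(\tau)=Y'(t+\tau)-r'(\tau)Y(t),$$
and let $V=R'(0)=Y'(t)$ from now on.

We have $\partial_tw_t(y)=q(ht)^{-1/2}w'(t-y)+O(h)w(t-y)$, and therefore $\operatorname{Cov}(Y'(t+\tau),Y(t))=r'(\tau)+O(h)$. So $R'(\tau)$ is admissible for any sequence $\tau=\tau_k$ in $[-2,2]$. Also, $\operatorname{Var}V\to\lambda$. If $\tau\to0$, then $\operatorname{Var}(R'(\tau)-V)\to0$, by continuity of translations of $w'$ in $L^2$. Now (6) gives:

(i) $\mathbb E^*|V|\to\sqrt{2\lambda/\pi}$, since the moment generating function of $V$ under $P^*$ converges to that of $N(0,\lambda)$;

(ii) $\mathbb E^*e^{|R'(\tau)|}\le C$, uniformly in $|\tau|\le2$;

(iii) $\mathbb E^*(R'(\tau)-V)^2\to0$ whenever $\tau\to0$, since $v^2\le2(\cosh v-1)$.

As $R(0)=0$, the quotient $R(\tau)/\tau$ is the average of $R'$ between 0 and $\tau$. By Jensen's inequality, (ii) and (iii) also hold with $R(\tau)/\tau$ in place of $R'(\tau)$.

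*The first moment.* The event $Y(t)>0$ contributes $p\,\mathbb E^*|V|$ to $\mathbb EA(t)$, and the event $Y(t)<0$ contributes the corresponding term for $-Y$. By (6) and (i), $\mathbb EA(t)\sim2\langle\varphi'\rangle\mu/u$. This proves the first assertion.

*The second moment.* Write $\tau=s/u$, and introduce the parabola
$$Q(s)=X+sV-\lambda s^2/2.$$
For fixed $s\ne0$, (iii) gives, with errors tending to zero in $P^*$-probability,
$$u\big(Y(t+\tau)-u\big)=r(\tau)X-u^2(1-r(\tau))+sR(\tau)/\tau=Q(s)+o(1),$$
$$Y'(t+\tau)=r'(\tau)(u+X/u)+R'(\tau)=Q'(s)+o(1).$$
In particular, $P^*(Y(t+\tau)>0)\to1$. Since $\varphi'$ is bounded and Lipschitz,
$$D(s):=\big[A(t+s/u)-\varphi'(Q(s))|Q'(s)|\big]_+\to0\quad\text{in }P^*\text{-probability}.\tag{8}$$

Next let $0<|s|\le2u$. Under $P^*$ we have $|Y(t)|\le u+1/u$, so $|Y'(t+\tau)|\le|R'(\tau)|+2\lambda|s|$. By (ii), the $L^4(P^*)$ norms of $V$ and $A(t+\tau)$ are at most $C$ and $C(1+|s|)$, respectively. If $A(t+\tau)\ne0$, then $|Y(t+\tau)|\ge u-1/u$, and (7) forces
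$$|R(\tau)/\tau|\ge\kappa|s|-2/|s|.$$
By (ii) and Markov's inequality, $P^*(A(t+\tau)\ne0)\le Ce^{-\kappa|s|}$. Hölder's inequality then gives
$$\mathbb E^*\big[|V|D(s)\big]\le\mathbb E^*\big[|V|A(t+s/u)\big]\le C(1+|s|)e^{-\kappa|s|/2}.\tag{9}$$

For fixed $s$, the variable $|V|D(s)$ is bounded in $L^2(P^*)$, so its mean tends to zero by (8). By (9) and dominated convergence, the integral of this mean over $|s|\le2u$ also tends to zero.

A parabola has two monotone branches, and $\varphi$ takes values in $[0,1]$. Hence $\int_{\mathbb R}\varphi'(Q(s))|Q'(s)|\,ds\le2$, and
$$\int_{|s|\le2u}\mathbb E^*\big[|V|A(t+s/u)\big]\,ds\le(2+o(1))\,\mathbb E^*|V|.$$
Multiplying by $p$ and adding the same inequality for $-Y$, we obtain
$$u\int_{-2}^2\mathbb E\big[A(t)A(t+\tau)\big]\,d\tau\le(2+o(1))\,\mathbb EA(t).$$
For $|\tau|>2$, the variables $A(t)$ and $A(t+\tau)$ depend on disjoint parts of the Poisson process and are independent. Therefore
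$$\mathbb EW^2\le(1+o(1))\,\mathbb EW+(\mathbb EW)^2.$$
Since $\mathbb EW=O(u\mu)\to0$, the proof is complete. ∎

*Proof of Proposition 1.* We first show that, uniformly over the intervals of Lemma 2,
$$P\Big(\max_B|Y|>u\Big)\sim\mu|B|.\tag{10}$$
Fix $\varepsilon\in(0,1)$. If $\varphi'$ is supported on $[0,\varepsilon]$, then $W>0$ implies $\max_B|Y|>u$. By the Cauchy-Schwarz inequality,
$$P\Big(\max_B|Y|>u\Big)\ge\frac{(\mathbb EW)^2}{\mathbb EW^2}\ge(e^{-\varepsilon}-o(1))\,\mu|B|.$$
If $\varphi'$ is supported on $[-\varepsilon,0]$, then $\max_B|Y|>u$ implies that $F$ attains the value 1. In that case $1\le W+[F(t_0)+F(t_1)]/2$, where $t_0,t_1$ are the endpoints of $B$. Lemma 1 gives $\mathbb EF(t)=O(\mu/u)$, so
$$P\Big(\max_B|Y|>u\Big)\le(e^{\varepsilon}+o(1))\,\mu|B|.$$
Letting $\varepsilon\to0$ proves (10).

Divide $J$ into $L=\lfloor|J|/u\rfloor$ equal intervals, and remove a piece of length 2 from the right end of each. By (10), the probability that $|Y|$ exceeds $u$ on some removed piece is $O(L\mu)=O(1/u)$. The maxima over the remaining intervals are independent. Hence
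$$P\Big(\max_J|Y|\le u\Big)=\Big(1-(1+o(1))\frac{\mu|J|}L\Big)^L+o(1)\to e^{-\Lambda}.\tag{11}$$

It remains to pass to $Y^\circ$. Cover $J+[-1,1]$ by $O(1/h)$ disjoint unit cells. Let $S_j$ count the points $U_i/h$ in cell $j$ with $\min(k,M)<i\le\max(k,M)$. Then $\max_J|Y-Y^\circ|\le C\nu^{-1/2}\max_jS_j$. Given $M$, each $S_j$ is binomial with mean at most $Ch|M-k|$. By Jensen's inequality,
$$\mathbb E\big[\max_jS_j\mid M\big]\le\log\sum_j\mathbb E\big[e^{S_j}\mid M\big]\le C\big(u^2+h|M-k|\big).$$
Since $\mathbb E|M-k|\le\sqrt k$, (4) gives
$$u\,\mathbb E\max_J|Y-Y^\circ|\le C\big(u^3/\sqrt\nu+u\sqrt h\big)\to0.$$
Apply (11) at the levels $u\pm\varepsilon/u$, for which $\Lambda$ becomes $\Lambda e^{\mp\varepsilon}$, and let $\varepsilon\to0$. ∎

## 4. Confidence bands

Return to the SLW problem. For a centering function $e_n$ and $h=h(N)$, define
$$Z_n(t)=-\frac{nh^{3/2}}{N^{1/2}\,\tilde q_N(t)^{1/2}}\big[\hat f_{0,n}(t)-e_n(t)\big],\qquad t\in I.$$
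The event on which this is undefined has probability tending to zero. Put
$$C_{K,1}=\int(K')^2,\qquad C_{K,2}=\frac{(b^2-a^2)^2}{C_{K,1}}\int(K'')^2,$$
$$\ell_k=\big[2\log\{1/h(k)\}\big]^{1/2},\qquad d_k=\ell_k+\frac{\log\big[C_{K,2}^{1/2}/(2\pi)\big]}{\ell_k}.$$

**Theorem 1.** *Let Assumption 1 hold, and let $e_n$ be one of the following:*

*(i) the conditional mean $\mathbb E[\hat f_{0,n}\mid N]$;*

*(ii) the mean $\bar f_h$ for a fixed bandwidth, evaluated at $h=h(N)$;*

*(iii) the unconditional mean $\mathbb E\hat f_{0,n}$, provided that either $\log[h(k+1)/h(k)]=O(1/k)$ or Assumption 2 holds.*

*Then, for every $x\in\mathbb R$, as $n\to\infty$,*
$$P\Big(\ell_N\big[\|Z_n\|_I/C_{K,1}^{1/2}-d_N\big]\le x\Big)\to\exp(-2e^{-x}).$$

*Proof.* Consider (i), and condition on $N=k$. Once $h<a^2$, the reflected terms of the estimator vanish on $I$. With $w=K'/C_{K,1}^{1/2}$, we then have
$$Z_n(t)=C_{K,1}^{1/2}\,\big[q(t)/\tilde q_k(t)\big]^{1/2}\,Y^\circ(t/h),$$
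whose distribution does not depend on $n$. Here $C_{K,2}^{1/2}=|I|\sqrt\lambda$. For $u=d_k+x/\ell_k$,
$$\frac{u^2}2=\log\frac1h+x+\log\frac{|I|\sqrt\lambda}{2\pi}+o(1),\qquad\text{so that}\qquad\mu|J|\to2e^{-x}.$$
By Proposition 1, $\ell_k(\max_J|Y^\circ|-d_k)$ has the asserted limit law. In particular, $\max_J|Y^\circ|=O_p(\ell_k)$. The factor $(q/\tilde q_k)^{1/2}$ equals $1+o_p(\ell_k^{-2})$ uniformly on $I$, so it does not affect the limit. The conditional probabilities therefore converge as $k\to\infty$. Since $N\to\infty$ in probability, averaging over $N$ proves (i).

Adding a function $\delta_n$ to $e_n$ leaves the limit unchanged whenever
$$\big[nh(N)^3\big]^{1/2}\,\ell_N\,\|\delta_n\|_I=o_p(1).\tag{12}$$
This holds, in particular, if $\|\delta_n\|_I=O_p(n^{-1/2})$. By (2), the centerings (i) and (ii) differ by that order, which proves (ii). For (iii), condition (12) is verified in Appendix A. ∎

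Theorem 3 of [5] has the factor $b^2-a^2$ in $C_{K,2}$ in place of $(b^2-a^2)^2$. This shifts $x$ by $-\frac12\log(b^2-a^2)$. By Theorem 1, the limit with the printed constant is therefore
$$\exp\big(-2\sqrt{b^2-a^2}\,e^{-x}\big),$$
and the published bands are asymptotically conservative. The need for the square can also be seen directly. Maxima over disjoint intervals are asymptotically independent, so at a common level the logarithm of the limiting probability must be linear in the length of the interval.

The proof in [5] centers conditionally on the sample size, as in (i). Appendix A shows that the unconditional centering can fail for an arbitrary sequence $h(k)$.

**Corollary 1.** *Under Assumption 2, for every $x\in\mathbb R$, as $n\to\infty$,*
$$P\Big(|\hat f_n(t)-f(t)|\le l_n(t,x)\ \text{ for all }t\in[a,b]\Big)\to\exp(-2e^{-x}),$$
*where*
$$l_n(t,x)=\frac{2t\,\big[\tilde q_N(t^2)\,N\,C_{K,1}\big]^{1/2}}{n\,h(N)^{3/2}}\Big(d_N+\frac x{\ell_N}\Big).$$

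*Proof.* Take $\delta_n=f_0-\bar f_{h(N)}$. By (3), the left side of (12) is
$$O_p\big(n^{1/2-\gamma(m+3/2)}\sqrt{\log n}\big)=o_p(1),\tag{13}$$
because $\gamma>1/(2m+3)$. Thus the limit in Theorem 1 also holds with $e_n=f_0$. It remains to note that $\hat f_n(t)-f(t)=2t[\hat f_{0,n}(t^2)-f_0(t^2)]$. ∎

## 5. Discussion and conclusions

Averaging the crossing count over levels serves two purposes. The averaged count is a time integral of a function of $(Y,Y')$, so it can be studied through the exponential formula, even though these variables need not have a density. The bound for its second moment also has no singularity on the diagonal. This is why one bounded derivative of $w$ suffices.

Proposition 1 uses nothing specific to stereology. Taking $w$ proportional to the kernel itself gives the Bickel-Rosenblatt theorem for compactly supported Lipschitz kernels and bounded densities that are positive and continuously differentiable near $I$. We do not claim that the wider bandwidth range is beyond coupling methods (cf. [13]); the gain is in the proof. As in [5], the bandwidth may depend on the data only through $N$.

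## Appendix A: The unconditional mean

By (2) and the bound $\mathbb E|N/(cn)-1|\le(cn)^{-1/2}$,
$$\big\|\mathbb E\hat f_{0,n}-\mathbb E\bar f_{h(N)}\big\|_I=O(n^{-1/2}).$$
To prove Theorem 1(iii), it therefore suffices to check (12) for $\delta_n=\mathbb E\bar f_{h(N)}-\bar f_{h(N)}$.

Suppose first that $\log[h(k+1)/h(k)]=O(1/k)$. For small $h$, (1) reads $\bar f_h(t)=\int h^{-1}K((t-y)/h)f_0(y)\,dy$, and differentiation gives $\|\partial_h\bar f_h\|_I\le C/h$. Hence $\|\bar f_{h(k+1)}-\bar f_{h(k)}\|_I=O(1/k)$. For large $k$ and every $j$, it follows that
$$\|\bar f_{h(j)}-\bar f_{h(k)}\|_I\le C|j-k|/k,$$
by summing increments if $j\ge k/2$ and by (2) otherwise. Taking $j=N$ and $k=\lceil cn\rceil$ gives $\mathbb E\|\delta_n\|_I=O(n^{-1/2})$, as required.

Suppose next that Assumption 2 holds. Since $P(N<cn/2)$ is exponentially small, $\mathbb Eh(N)^m=O(n^{-m\gamma})$. By (3), $\|\delta_n\|_I=O_p(n^{-m\gamma})$, and (12) follows as in (13). This completes the proof of Theorem 1.

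Finally, some additional condition is needed in (iii). Let $K\in C^2(\mathbb R)$ be a symmetric probability density supported on $[-1,1]$, and let $\tilde q_k$ satisfy Assumption 1(c). Take $f(x)=2x^5$, so that $f_0(y)=y^2$, and set
$$h(k)=k^{-1/10}\ \text{ for even }k\ge2,\qquad h(k)=2k^{-1/10}\ \text{ for odd }k.$$
All the hypotheses of Theorem 3 in [5] hold. By (1), $\bar f_h=f_0+h^2\int s^2K(s)\,ds$ on $I$ for small $h$.

The variable $(cn)^{1/5}h(N)^2$ is within $o_p(1)$ of 1 or 4, according to the parity of $N$, while its mean tends to $5/2$. Thus $\|\delta_n\|_I$ has exact order $n^{-1/5}$ in probability, which shifts $Z_n$ by an amount of order $n^{3/20}$. With centering (ii), $\|Z_n\|_I=O_p(\sqrt{\log n})$. With the unconditional centering, the statistic in Theorem 1 therefore tends to infinity in probability.
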